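# Pure Exploration from Preferences Alone

Claude

*Autonomous unpublished manuscript*

**Abstract.** In preference-based pure exploration, $K$ arms produce vector rewards, a cone $\mathcal C$ orders these vectors, and a learner must identify the Pareto optimal arms. We ask what is lost if the learner never sees a reward, but only how $\mathcal C$ orders the rewards collected so far. For Gaussian rewards and any polyhedral cone, we derive a lower bound for this feedback and give an algorithm that matches it asymptotically. The loss turns out to be additive. If $\mathcal C$ has no half-line as a direct summand, hiding all the numbers raises the characteristic time by at most $1$, whatever the means and the numbers of arms and objectives. For every other polyhedral cone with at least two objectives, including the positive orthant, the worst-case increase is $\Theta(K)$.

## 1 Introduction

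The outcomes of a clinical trial are often easier to compare than to measure. A panel may agree that one patient fared better than another across efficacy, toxicity and quality of life, or that the two cases are incomparable, without agreeing on numerical scales. Statisticians have long used tests that depend only on such a partial order among patients (Rosenbaum, 1991). The designer of an adaptive trial would like to know how many additional patients this restriction costs.

Shukla and Basu (2024) model adaptive trials with several objectives as Preference-based Pure Exploration (**PrePEx**). Each treatment is an arm with rewards in $\mathbb R^L$, and a cone $\mathcal C$ encodes the experts' preferences. The learner must return the Pareto optimal set with confidence $1-\delta$. As $\delta\to0$, the optimal number of pulls grows as $\log(1/\delta)$ times an instance-dependent constant, the *characteristic time*.

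In that model the preferences define the answer, while the data remain numerical. We let the cone supply the data as well: each new outcome is compared with the earlier ones, and nothing else is revealed. This leads to our question.

*How much does the characteristic time grow when the learner observes only preferences, and how does this depend on the cone?*

Write $\mathcal T^{\rm num}$ and $\mathcal T^{\rm ord}$ for the characteristic times under numerical and ordinal feedback. Our contributions are as follows.

**1. Lower Bound.** We give a variational formula for $\mathcal T^{\rm ord}$ (Theorem 3.1). A confusing instance may move the means, and it may also deform the reward space in an order-preserving way.

**2. Price of Ordinal Feedback.** For every polyhedral cone, $\mathcal T^{\rm ord}\le\mathcal T^{\rm num}+O(K)$, with a constant depending only on the cone. If the cone has no half-line summand, then $\mathcal T^{\rm ord}\le\mathcal T^{\rm num}+1$. Otherwise, for $L\ge2$, an increase of order $K$ does occur (Theorem 3.2).

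**3. Algorithm and Sample Complexity.** We design Ordinal Track-and-Stop (OrTS). It is $(1-\delta)$-correct and attains $\mathcal T^{\rm ord}$ with the exact constant (Theorems 4.1 and 5.1).

### 1.1 Related Works

Pareto set identification was studied by Auer et al. (2016) and extended to cones by Ararat and Tekin (2023). Following Garivier and Kaufmann (2016), algorithms that track a lower bound were developed by Crepon et al. (2024), Shukla and Basu (2024) and Das et al. (2025). Xue et al. (2026) attain $\mathcal T^{\rm num}$ for general preference orders, and show that observing one coordinate per pull can multiply it by $L$. All these learners see numbers.

Comparison feedback is the subject of dueling bandits. Audiffren and Ralaivola (2017) duel on a hidden partial order of the arms. Cheng et al. (2026) identify Pareto sets from duels on individual objectives, with gap-dependent bounds in a model without latent rewards. A duel compares two fresh outcomes, whereas we keep past outcomes available for comparison. We know of no earlier characteristic time for our feedback, even for best-arm identification ($L=1$).

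For one objective and two fixed samples, rank tests are known to be efficient against local alternatives (Chernoff and Savage, 1958), and their best error exponents were found by Hájek (1974). Our results can be read as counterparts for adaptive sampling, many arms and partial orders. Our stopping statistic borrows the multinomial test of Hoeffding (1965) and the growing partitions of Tusnády (1977).

The geometric dichotomy comes from the theory of order isomorphisms. For suitable cones, every order isomorphism is affine (Zeeman, 1964). In finite dimension, the exceptions are exactly the cones with a half-line summand (Artstein-Avidan and Slomka, 2012). Lemmens et al. (2019) survey the earlier work of Alexandrov and of Noll and Schäffer. The idea that a randomly sampled order determines the underlying geometry appears in causal set theory (Bombelli, 2000). We need a polyhedral variant of these results for couplings of measures, without surjectivity, and we prove it as a tool (Lemma 5.1).

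## 2 Pure Exploration with Ordinal Feedback

**Notations.** We write $[K]=\{1,\dots,K\}$, $\Delta_K$ for the probability simplex, and $|\cdot|$ for the Euclidean norm. We set $\gamma_x=\mathcal N(x,I_L)$ and $\gamma=\gamma_0$. The image of a measure $\nu$ under a map $g$ is $g_\#\nu$. Throughout, $\xi\sim\gamma$ and $\zeta\sim\mathcal N(0,1)$.

**Problem Formulation.** The known preference cone is
$$\mathcal C=\{x\in\mathbb R^L: a_i^\top x\ge0\ \text{ for all } i\in[m]\},$$
with one unit normal $a_i$ per facet. It has nonempty interior and contains no line. We allow $m>L$. We write $x\preceq y$ if $y-x\in\mathcal C$, and $x\ll y$ if $y-x\in\operatorname{int}\mathcal C$.

An instance $M\in\mathbb R^{L\times K}$ has $K\ge2$ arms, and arm $k$ has reward law $\gamma_{M_k}$. A known common covariance reduces to this case by a linear change of coordinates. The Pareto optimal set is
$$\mathcal P^*(M)=\{k: M_j-M_k\notin\mathcal C\setminus\{0\}\text{ for all }j\}.$$

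**Definition 2.1 (Ordinal algorithm).** At time $t$, an ordinal algorithm pulls an arm $k_t$, which generates a hidden reward $R_t$. For every $s<t$, it learns whether $R_s\preceq R_t$ and whether $R_t\preceq R_s$. It stops at a time $\tau$ and returns $\hat{\mathcal P}$. It is *$(1-\delta)$-correct* if $\mathbb P_M(\tau<\infty,\ \hat{\mathcal P}\ne\mathcal P^*(M))\le\delta$ for every $M$.

Put $\Lambda(P)=\{\tilde M:\mathcal P^*(\tilde M)\ne P\}$ and $\Lambda=\Lambda(\mathcal P^*(M))$. Our benchmark is the characteristic time of a learner who sees the whole reward vector (Crepon et al., 2024; Xue et al., 2026):
$$\frac1{\mathcal T^{\rm num}}=\max_{w\in\Delta_K}\mathcal V^{\rm num}(w),\qquad \mathcal V^{\rm num}(w)=\inf_{\tilde M\in\Lambda}\frac12\sum_kw_k|M_k-\tilde M_k|^2 .$$
This uses the full divergence between reward laws rather than the scalarised one of Shukla and Basu (2024). We assume $\mathcal T^{\rm num}<\infty$, which holds for almost every $M$.

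**Definition 2.2 (Rigid cone).** Facet $i$ is *free* if $a_i$ is not in the span of the other normals. The cone is *rigid* if no facet is free.

If facet $i$ is free, some vector $e$ satisfies $a_i^\top e=1$ and $a_j^\top e=0$ for $j\ne i$. Then $\mathcal C$ is the direct sum of that facet and the half-line $\mathbb R_+e$.

**Example 2.1.** The positive orthant is not rigid, and neither is any cone with $L\le2$. Now let $L\ge3$ and $r>1$, and suppose the experts agree only that no objective weighs more than $r$ times another. Their cone is
$$\mathcal C_r=\{x:z^\top x\ge0\text{ for all }z\in[1,r]^L\}.$$
Up to scaling, its normals are the non-constant vectors in $\{1,r\}^L$. These form at least three complementary pairs, each with sum $(1+r)\mathbf 1$. Hence $\mathcal C_r$ is rigid.

## 3 Lower Bound on Sample Complexity

**The Alternative Instances.** Let $\operatorname{Aut}(\mathcal C)$ be the group of invertible linear maps with $A\mathcal C=\mathcal C$. Let $\mathcal G$ consist of the maps $g=A\circ h$, where $A\in\operatorname{Aut}(\mathcal C)$ and $h:\mathbb R^L\to\mathbb R^L$ satisfies
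$$a_i^\top h(x)=f_i(a_i^\top x)\qquad\text{for all }x\text{ and }i. \tag{1}$$
Here each $f_i:\mathbb R\to\mathbb R$ is strictly increasing, and is affine unless facet $i$ is free.

Every $g\in\mathcal G$ satisfies $x\preceq x'\iff g(x)\preceq g(x')$. Applying $g$ to all rewards is therefore invisible to the learner.

Call $(g,\tilde M)\in\mathcal G\times\Lambda$ *admissible* if $\mathrm{KL}(g_\#\gamma_{M_k}\|\gamma_{\tilde M_k})$ is finite for all $k$. Define
$$\frac1{\mathcal T^{\rm ord}}=\max_{w\in\Delta_K}\mathcal V^{\rm ord}(w),\qquad \mathcal V^{\rm ord}(w)=\inf_{(g,\tilde M)\text{ admissible}}\sum_kw_k\,\mathrm{KL}\big(g_\#\gamma_{M_k}\,\|\,\gamma_{\tilde M_k}\big). \tag{2}$$
Both $\mathcal V^{\rm num}$ and $\mathcal V^{\rm ord}$ are concave and continuous on $\Delta_K$ (Fact D.1).

**Theorem 3.1 (Lower Bound).** *Every $(1-\delta)$-correct ordinal algorithm satisfies*
$$\mathbb E_M[\tau]\ge\mathcal T^{\rm ord}\log\frac1{2.4\,\delta}.$$

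### 3.1 Characterisation of the Price of Ordinal Feedback

Let $u$ be the shortest vector with $a_i^\top u\ge1$ for all $i$, and put $\kappa=|u|\ge1$. For the orthant, $\kappa=\sqrt L$.

**Theorem 3.2 (Price of Ordinal Feedback).**

1. *For every cone and instance,*
$$\mathcal T^{\rm num}\le\mathcal T^{\rm ord}\le\mathcal T^{\rm num}+100\,\kappa^4K .$$

2. *If $\mathcal C$ is rigid, then*
$$\mathcal T^{\rm ord}\le\frac{2}{\log(1+2/\mathcal T^{\rm num})}\le\mathcal T^{\rm num}+1 .$$
*If, in addition, every element of $\operatorname{Aut}(\mathcal C)$ is a multiple of an orthogonal map, then*
$$\mathcal V^{\rm ord}(w)=\frac L2\log\Big(1+\frac2L\,\mathcal V^{\rm num}(w)\Big).$$
*In this case the two feedback models have the same optimal allocations, and $\mathcal T^{\rm ord}\le\mathcal T^{\rm num}+1/L$.*

3. *If $\mathcal C$ is not rigid and $L\ge2$, there is $c_{\mathcal C}>0$ with the following property. For all $K\ge2$ and $\varepsilon>0$, some instance has $\mathcal T^{\rm num}\le\varepsilon$ and $\mathcal T^{\rm ord}\ge c_{\mathcal C}K$.*

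*Proof Intuition.* For a rigid cone, $g$ is one affine map shared by all arms. Shrinking the gaps between means also shrinks the noise, and every pull of every arm gives evidence against that. Along a free facet, $g$ can instead compress the empty space between two distant arms at almost no cost. This is essentially the only loss. Near a frequently pulled arm, $g$ must be almost an isometry, or it would distort that arm's Gaussian law.

**Discussions.** (i) *Hard instances.* For every fixed cone, $\mathcal T^{\rm ord}/\mathcal T^{\rm num}\to1$ as $\mathcal T^{\rm num}/K\to\infty$. In particular, best-arm identification from ranks has characteristic time at most $\mathcal T^{\rm num}+100K$.

(ii) *Duels.* Take $L=1$ and two arms with a small gap $d$. A duel uses two pulls and returns a Bernoulli variable with mean $\Phi(d/\sqrt2)$. The resulting characteristic time is asymptotic to $4\pi/d^2=\frac\pi2\mathcal T^{\rm num}$. Comparing with past outcomes thus turns a multiplicative loss into an additive one.

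(iii) *Order of limits.* The rigid cones $\mathcal C_r$ approach the orthant as $r\to\infty$. This is consistent with the theorem, because the cone and the instance are fixed before $\delta\to0$.

## 4 Algorithm Design: OrTS

The learner cannot compute empirical means. It can, however, consider every assignment of vectors that explains its feedback:
$$\mathcal Y_t=\{(y_1,\dots,y_t)\in(\mathbb R^L)^t:\ y_s\preceq y_{s'}\iff R_s\preceq R_{s'}\text{ for all }s,s'\le t\}.$$
OrTS rejects an instance $\tilde M$ when no $y\in\mathcal Y_t$ makes the residuals $y_s-\tilde M_{k_s}$ look like Gaussian noise.

Let $q_t$ be the largest power of $2^L$ not exceeding $t^{1/8}$. Cut each axis into $q_t^{1/L}$ intervals of equal standard normal mass, and let $\mathcal Q_t$ be the product partition. These partitions are nested, and every cell has $\gamma$-mass $1/q_t$. For a probability measure $\rho$, put
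$$J_t(\rho)=\sum_{Q\in\mathcal Q_t}\rho(Q)\log\big(q_t\,\rho(Q)\big).$$

Let $N_{k,t}$ count the pulls of arm $k$. Let $\rho_{k,t}(y,\tilde M)$ be the empirical law of the residuals $y_s-\tilde M_k$ over those pulls, or $\gamma$ if there are none. Define
$$F_t(w,P)=\min_{\tilde M\in\Lambda(P)}\ \min_{y\in\mathcal Y_t}\ \sum_kw_k\,J_t\big(\rho_{k,t}(y,\tilde M)\big). \tag{3}$$
This is a minimum of finitely many linear functions of $w$, and it depends only on the feedback.

**Algorithm 1 (OrTS).** Set $\tilde w_0=\mathbf 1/K$ and pull arm 1. For $t=1,2,\dots$, apply the following rules, checking the stopping rule before each pull.

1. **Sampling Rule.** Choose $(w_t,P_t)$ maximising $F_t(w,P)$. Set $\tilde w_t=(1-t^{-1/2})w_t+t^{-1/2}\mathbf 1/K$. Pull an arm minimising $N_{k,t}-\sum_{s=0}^t\tilde w_{k,s}$.

2. **Stopping Rule.** Stop if some $P$ satisfies
$$t\,F_t(N_t/t,P)\ge\beta(t,\delta):=\log(1/\delta)+(Kq_t+2)\log(t+1).$$

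3. **Recommendation Rule.** Return that $P$.

**Theorem 4.1 (Correctness).** *OrTS is $(1-\delta)$-correct for every $\delta\in(0,1)$.*

## 5 Upper Bound on Sample Complexity

**Concentrating to the Ordinal Game.** The set $\mathcal Y_t$ contains many configurations that are not of the form $(g(R_s))_s$ with $g\in\mathcal G$. The next lemma shows that this extra freedom disappears in the limit.

**Lemma 5.1 (Order-preserving couplings).** *Let $\lambda$ be a probability measure on $\mathbb R^L\times\mathbb R^L$. Suppose that its first marginal is equivalent to Lebesgue measure and its second marginal is absolutely continuous. Suppose also that all $(x,y),(x',y')$ in its support satisfy*
$$x\ll x'\Rightarrow y\preceq y',\qquad y\ll y'\Rightarrow x\preceq x'. \tag{4}$$
*Then there is $g\in\mathcal G$ such that $y=g(x)$ holds $\lambda$-almost surely.*

**Lemma 5.2 (Uniform convergence).** *Run the sampling rule without stopping, and fix $\varepsilon>0$. There are $t_\varepsilon$ and events $E_t$, with $\mathbb P_M(E_t^c)$ decaying faster than any power of $t$, such that on $E_t$ with $t\ge t_\varepsilon$,*
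$$\max_w\big|F_t(w,\mathcal P^*(M))-\mathcal V^{\rm ord}(w)\big|\le\varepsilon,\qquad \max_w\max_{P\ne\mathcal P^*(M)}F_t(w,P)\le\varepsilon .$$

**Theorem 5.1 (Sample Complexity of OrTS).** *For every instance with $\mathcal T^{\rm num}<\infty$,*
$$\lim_{\delta\to0}\frac{\mathbb E_M[\tau]}{\log(1/\delta)}=\mathcal T^{\rm ord}.$$

Theorem 3.2 therefore compares the optimal asymptotic sample complexities of the two feedback models.

## 6 Conclusion and Future Works

We determined the characteristic time of Pareto set identification from preferences alone. With at least two objectives, the worst-case additive price is at most $1$ for rigid cones and is $\Theta(K)$ for all other polyhedral cones.

These results concern Gaussian rewards and the limit $\delta\to0$. OrTS uses all pairwise comparisons, and we do not claim that (3) can be evaluated in polynomial time. It remains open to find an efficient version, to determine how few comparisons suffice, and to treat non-polyhedral cones.

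# Appendix

## A Proofs for the Lower Bound and Its Characterisation

### A.1 Proof of Theorem 3.1

We may assume that $\delta<1/2$ and $\mathbb E_M[\tau]<\infty$. Fix an admissible pair $(g,\tilde M)$.

The bandit with arm laws $g_\#\gamma_{M_k}$ generates the same law of feedback as $M$. On it, the algorithm has the same expected pull counts, and it returns $\mathcal P^*(M)$ with probability at least $1-\delta$. On $\tilde M$, it returns that set with probability at most $\delta$.

Apply the chain rule and data processing at time $\tau\wedge n$, and let $n\to\infty$. As in Kaufmann et al. (2016), this gives
$$\sum_k\mathbb E_M[N_{k,\tau}]\,\mathrm{KL}(g_\#\gamma_{M_k}\|\gamma_{\tilde M_k})\ge\mathrm{kl}(1-\delta,\delta)\ge\log\frac1{2.4\delta}.$$
Set $w_k=\mathbb E_M[N_{k,\tau}]/\mathbb E_M[\tau]$ and take the infimum over admissible pairs. ∎

### A.2 Rigid Cones: Proof of Theorem 3.2(2)

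For a rigid cone, $\mathcal G$ consists exactly of the maps $g(x)=Bx+b$ with $B\in\operatorname{Aut}(\mathcal C)$. These maps preserve Pareto sets. We may therefore write $\tilde M_k=g(M'_k)$, where $M'$ ranges over $\Lambda$.

Put $S=\sum_kw_k(M_k-M'_k)(M_k-M'_k)^\top$, so that $\inf_{M'\in\Lambda}\operatorname{tr}S=2\mathcal V^{\rm num}(w)$. With $X=B(I+S)B^\top$, the objective in (2) equals
$$\tfrac12\big[\operatorname{tr}X-L-\log\det(BB^\top)\big]=\tfrac12\big[\operatorname{tr}X-L-\log\det X\big]+\tfrac12\log\det(I+S). \tag{5}$$
The bracket on the right is nonnegative, and $\det(I+S)\ge1+\operatorname{tr}S$. Hence $\mathcal V^{\rm ord}\ge\frac12\log(1+2\mathcal V^{\rm num})$.

If $B$ is $s$ times an orthogonal map, then (5) equals $\frac12[s^2(L+\operatorname{tr}S)-L-L\log s^2]$. Its minimum over $s>0$ is $\frac L2\log(1+\operatorname{tr}S/L)$, which gives the exact formula.

Both additive bounds now follow from $1/\log(1+x)\le1/x+1/2$. ∎

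### A.3 Non-rigid Cones: Proof of Theorem 3.2(3)

**Step 1: The instance.** Let facet 1 be free, with the vector $e$ described after Definition 2.2. Subtract from $e$ a point in the relative interior of that facet. The result $v$ satisfies $a_1^\top v=1$ and $a_i^\top v<0$ for $i\ge2$. Since $m\ge2$, both $v$ and $-v$ lie at distance at least some $r>0$ from $\mathcal C$.

Set $M_k=kDv$ for a large $D$. All arms are Pareto optimal. Every alternative moves some two arms by a total distance of at least $Dr$. The uniform allocation therefore gives $\mathcal T^{\rm num}\le4K/(Dr)^2$.

**Step 2: Compressing one gap.** Fix $k<K$. Define $f$ by $f(kD)=0$ and
$$f'(s)=\begin{cases}e^{-\min\{s-kD,\ (k+1)D-s\}}&\text{if }kD\le s\le(k+1)D,\\ 1&\text{otherwise.}\end{cases}$$
Then $0<f((k+1)D)\le2$, and $g(x)=x+(f(a_1^\top x)-a_1^\top x)e$ belongs to $\mathcal G$. Put
$$\tilde M_j=g(M_j)\quad(j\ne k+1),\qquad \tilde M_{k+1}=g(M_{k+1})-f((k+1)D)\,e.$$
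Arms $k$ and $k+1$ now tie along $a_1$, and arm $k$ is strictly better along every other normal. Thus $\tilde M\in\Lambda$.

**Step 3: The cost.** Write $\zeta=a_1^\top\xi$ and $r_j=f(jD+\zeta)-\zeta-a_1^\top\tilde M_j$. A change of variables gives
$$\mathrm{KL}(g_\#\gamma_{M_j}\|\gamma_{\tilde M_j})=\mathbb E\Big[\tfrac12|\xi+r_je|^2-\tfrac12|\xi|^2-\log f'(jD+\zeta)\Big].$$
We have $|r_j|\le|\zeta|+2$ and $0\le-\log f'(jD+\zeta)\le|\zeta|$. Each divergence is therefore at most a constant $c_1$ that depends only on $\mathcal C$.

For $j\notin\{k,k+1\}$, the integrand vanishes when $|\zeta|<D$. These divergences tend to zero as $D\to\infty$, uniformly in $j$ and $k$.

Every $w\in\Delta_K$ has an index $k$ with $w_k+w_{k+1}\le2/(K-1)\le4/K$. For large $D$, it follows that $\max_w\mathcal V^{\rm ord}(w)\le5c_1/K$, while $\mathcal T^{\rm num}\le\varepsilon$. ∎

### A.4 All Cones: Proof of Theorem 3.2(1)

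Taking $g$ to be the identity gives $\mathcal V^{\rm ord}\le\mathcal V^{\rm num}$. This is the first inequality.

For an admissible pair, each $g(M_j+\xi)$ has a finite second moment, because its divergence from a Gaussian is finite. Let $\bar M_j$ be its mean, and define $\eta_j\ge0$ by $\frac12\eta_j^2=\mathrm{KL}(g_\#\gamma_{M_j}\|\gamma_{\bar M_j})$. Then
$$\mathrm{KL}(g_\#\gamma_{M_j}\|\gamma_{\tilde M_j})=\tfrac12|\tilde M_j-\bar M_j|^2+\tfrac12\eta_j^2. \tag{6}$$

The first lemma says that a small $\eta_k$ prevents $g$ from distorting the gaps near arm $k$.

**Lemma A.1.** *Suppose $\eta=\eta_k\le1/3$, and put $\eta'=\eta/(1-\eta)$. There are $B\in\operatorname{Aut}(\mathcal C)$ with $\|B^{-1}\|_{\rm op}\le1+\eta'$ and functions $\phi_i$ such that*
$$a_i^\top B^{-1}(\bar M_j-\bar M_k)=\phi_i\big(a_i^\top(M_j-M_k)\big)\quad\text{for all }i,j.$$
*Moreover, for $p\in\mathbb R$ and $|s|<1/2$,*
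$$\phi_i(p)+s\ge0\Rightarrow p+s\ge-2\eta'|s|,\qquad \phi_i(p)+s\le0\Rightarrow p+s\le2\eta'|s|. \tag{7}$$

*Proof.* **Step 1: The linear part.** Translate the domain and range of $g=A\circ h$ so that $M_k=\bar M_k=0$. Put $d_i=\mathbb E[\zeta f_i(\zeta)]>0$ and $H=\mathbb E[h(\xi)\xi^\top]$. By (1), $a_i^\top H=d_ia_i^\top$, so $H\in\operatorname{Aut}(\mathcal C)$.

Let $B=AH$ and $r(\xi)=g(\xi)-B\xi$. The remainder $r$ is orthogonal to all affine functions of $\xi$. In particular, $\mathbb E|g(\xi)|^2=\|B\|_F^2+\mathbb E|r|^2$.

**Step 2: Entropy.** Relabel the normals so that $a_1,\dots,a_L$ form a basis. In the coordinates $a_i^\top x$, the map $h$ acts coordinatewise, and $\det H=\prod_{i\le L}d_i$.

Each $f_i(\zeta)$ has an absolutely continuous law. The generalised inverse $\psi_i$ of $f_i$ is therefore locally absolutely continuous on $(\inf f_i,\sup f_i)$, and $\psi_i'(f_i(\zeta))f_i'(\zeta)=1$ almost surely. Changing variables in the differential entropy gives
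$$\operatorname{ent}(g(\xi))=\operatorname{ent}(\xi)+\log|\det A|+\sum_{i\le L}\mathbb E\log f_i'(\zeta)\le\operatorname{ent}(\xi)+\log|\det B|.$$
The inequality uses Jensen's inequality and $\mathbb Ef_i'(\zeta)\le\int\varphi\,df_i=d_i$, where $\varphi$ is the standard normal density.

Let $s_1,\dots,s_L$ be the singular values of $B$. We obtain
$$\eta^2\ge\mathbb E|r|^2+\sum_l(s_l^2-1-2\log s_l)\ge\mathbb E|r|^2+\sum_l(s_l-1)^2.$$
Hence $\|B^{-1}\|_{\rm op}\le1/(1-\eta)=1+\eta'$ and $\mathbb E|B^{-1}r|^2\le\eta'^2$.

**Step 3: The gaps.** We have $a_i^\top B^{-1}g(x)=f_i(a_i^\top x)/d_i$. The stated identity thus holds with the nondecreasing function $\phi_i(p)=\mathbb Ef_i(p+\zeta)/d_i$.

The variable $r_i=f_i(\zeta)/d_i-\zeta$ is orthogonal to $1$ and $\zeta$, and $\mathbb Er_i^2\le\eta'^2$. For $|p|\le1$, Cauchy–Schwarz gives
$$|\phi_i(p)-p|=\Big|\mathbb E\big[r_i\,(e^{p\zeta-p^2/2}-1-p\zeta)\big]\Big|\le\eta'\sqrt{e^{p^2}-1-p^2}\le\eta'|p|.$$

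This proves (7) when $|p|\le2|s|$. Suppose instead that $|p|>2|s|$. The same bound, monotonicity and $\eta'\le1/2$ show that $\phi_i(p)+s$ and $p+s$ are both nonzero with the sign of $p$. So (7) holds in this case too. ∎

The second lemma measures the gain from $b$ extra pulls per arm. Define
$$\Lambda_k=\begin{cases}\{M':\exists j\ne k\ \forall i,\ a_i^\top(M'_j-M'_k)\ge0\}&\text{if }k\in\mathcal P^*(M),\\ \{M':\forall j\ne k\ \exists i,\ a_i^\top(M'_j-M'_k)\le0\}&\text{otherwise.}\end{cases}$$
Each $\Lambda_k$ is a finite union of polyhedra and is invariant under $\operatorname{Aut}(\mathcal C)$. We have $\Lambda\subseteq\bigcup_k\Lambda_k\subseteq\overline\Lambda$, where the last inclusion follows by moving $M_k'$ slightly along $\pm u$.

Let $w^*$ maximise $\mathcal V^{\rm num}$. For $b>0$, put $n_j=\mathcal T^{\rm num}w_j^*$ and $N_j=n_j+b$. Then $\frac12\sum_jn_j|M'_j-M_j|^2\ge1$ for all $M'\in\overline\Lambda$.

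**Lemma A.2.** *For every $k$,*
$$Z_k:=\min_{M'\in\Lambda_k}\frac12\sum_jN_j|M'_j-M_j|^2\ge1+\frac b{2\kappa^2N_k}.$$

*Proof.* Let $M'$ be a minimiser and put $v_j=M_j'-M_j$. Apply the KKT conditions on one of the polyhedra of $\Lambda_k$ that contains $M'$. Up to a common sign, they give
$$N_jv_j=z_j\quad(j\ne k),\qquad N_kv_k=-\sum_{j\ne k}z_j,$$
where each $z_j$ is a nonnegative combination of the $a_i$.

Such combinations satisfy $|z_j|\le u^\top z_j$. Thus $\sum_{j\ne k}|z_j|\le\kappa N_k|v_k|$, and
$$\sum_jN_j^2|v_j|^2\le(1+\kappa^2)N_k^2|v_k|^2\le4\kappa^2N_kZ_k.$$
By Cauchy–Schwarz, $(2Z_k)^2\le4\kappa^2N_kZ_k\sum_j|v_j|^2$. Since $Z_k\ge1$, we get $\sum_j|v_j|^2\ge1/(\kappa^2N_k)$. Finally, $Z_k\ge1+\frac b2\sum_j|v_j|^2$. ∎

**Completing the proof.** Take $b=100\kappa^4$. Since $\sum_jN_j=\mathcal T^{\rm num}+bK$, it suffices to show that every admissible pair satisfies
$$\sum_jN_j\,\mathrm{KL}(g_\#\gamma_{M_j}\|\gamma_{\tilde M_j})\ge1.$$

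Suppose that some pair does not. Choose $k$ with $\tilde M\in\Lambda_k$, and put $\eta=\eta_k$ and $X=\frac12\sum_jN_j|\tilde M_j-\bar M_j|^2$. By (6),
$$X<1-N_k\eta^2/2\le e^{-N_k\eta^2/2}. \tag{8}$$
Hence $\eta$ and every $|\tilde M_j-\bar M_j|$ are less than $\sqrt{2/100}<1/7$. In particular, $\eta'\le7\eta/6\le1/6$.

Take $B$ from Lemma A.1 and put $x_j=B^{-1}(\tilde M_j-\bar M_j)$, so that $|x_j|\le1/6$. We have $B^{-1}\tilde M\in\Lambda_k$ and
$$a_i^\top B^{-1}(\tilde M_j-\tilde M_k)=\phi_i\big(a_i^\top(M_j-M_k)\big)+a_i^\top(x_j-x_k).$$

Let $\theta=1$ if $k\in\mathcal P^*(M)$, and $\theta=-1$ otherwise. Define
$$M'_j=M_j+x_j+2\theta\eta'|x_j|\,u\quad(j\ne k),\qquad M'_k=M_k+x_k-2\theta\eta'|x_k|\,u.$$
Apply (7) with $s=a_i^\top(x_j-x_k)$, and use $a_i^\top u\ge1$. The inequalities that place $B^{-1}\tilde M$ in $\Lambda_k$ then also hold for $M'$. Thus $M'\in\Lambda_k$.

Moreover, $|M'_j-M_j|\le(1+2\kappa\eta')(1+\eta')|\tilde M_j-\bar M_j|$. Together with (8) and $N_k\ge100\kappa^4$, this yields
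$$Z_k\le e^{6\kappa\eta'}X\le e^{7\kappa\eta-N_k\eta^2/2}\le e^{49\kappa^2/(2N_k)}\le1+\frac{49\kappa^2}{N_k}.$$
Lemma A.2 gives $Z_k\ge1+50\kappa^2/N_k$, a contradiction. ∎

## B Proof for the Stopping Rule (Theorem 4.1)

Generate an independent sequence of noise vectors for each arm in advance. Suppose OrTS stops at time $t$ with $P\ne\mathcal P^*(M)$. Then $M\in\Lambda(P)$ and $R=(R_1,\dots,R_t)\in\mathcal Y_t$, so
$$\sum_kN_{k,t}\,J_t\big(\rho_{k,t}(R,M)\big)\ge\beta(t,\delta). \tag{9}$$

The left side depends only on the array that counts each arm's noise vectors in each cell of $\mathcal Q_t$. There are at most $(t+1)^{Kq_t}$ such arrays.

Fix an array satisfying (9), with row sums $n_k$. By Fact D.2 and independence, the probability that the first $n_k$ noise vectors of every arm $k$ produce it is at most $e^{-\beta(t,\delta)}$. The error probability is therefore at most $\sum_{t\ge1}\delta(t+1)^{-2}\le\delta$. ∎

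## C Proofs for the Sample Complexity Upper Bound

### C.1 Proof of Lemma 5.1

**Step 1: The coupling is a graph.** Let $\Gamma$ be the support of $\lambda$. Its first projection is dense. Given $x$, we can thus choose $(x^\pm,y^\pm)\in\Gamma$ with $x^-\ll x\ll x^+$.

By (4), all points of $\Gamma$ above a neighbourhood of $x$ have their second coordinate in the compact set $\{y:y^-\preceq y\preceq y^+\}$. Since $\Gamma$ is closed, every fibre $\Gamma_x$ is nonempty.

Choose any $g_0(x)\in\Gamma_x$, and define $g_1(x)=\lim_{s\downarrow0}g_0(x-su)$. The limit exists by monotonicity and boundedness, and it belongs to $\Gamma_x$. If $x\preceq x'$, then $x-2su\ll x'-su$, so $g_1(x)\preceq g_1(x')$.

Each $a_i^\top g_1$ is coordinatewise nondecreasing in any basis chosen from $\mathcal C$. By Fact D.3, $g_1$ is differentiable almost everywhere.

Every $y\in\Gamma_x$ satisfies $g_1(x-su)\preceq y\preceq g_1(x+su)$ for $s>0$. Hence $\Gamma_x=\{g_1(x)\}$ at continuity points of $g_1$, and $y=g_1(x)$ holds $\lambda$-almost surely.

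**Step 2: Derivatives are automorphisms.** Fact D.4 and the assumptions on the marginals show that $A_x=Dg_1(x)$ is invertible on a set $G$ of full measure.

For $x\in G$, monotonicity gives $A_x\mathcal C\subseteq\mathcal C$. Conversely, if $A_xv\in\operatorname{int}\mathcal C$, then $g_1(x)\ll g_1(x+sv)$ for small $s>0$, so $v\in\mathcal C$ by (4). Thus $A_x\in\operatorname{Aut}(\mathcal C)$.

It follows that there is a permutation $\sigma_x$ of $[m]$ such that $a_{\sigma_x(i)}^\top A_x$ is a positive multiple of $a_i^\top$.

**Step 3: Facet hyperplanes map to facet hyperplanes.** Let $x,x'\in G$, with $x'-x$ in the relative interior of facet $i$. Take any $v$ with $a_i^\top v>0$.

The difference $g_1(x')-g_1(x)$ lies in $\mathcal C$. If it were interior, continuity and (4) would give $x\preceq x'-sv$ for small $s>0$, which is false. So some $l$ satisfies $a_l^\top g_1(x')=a_l^\top g_1(x)$.

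For small $s>0$ we have $x\ll x'+sv$ and $x-sv\ll x'$. Differentiating gives $a_l^\top A_{x'}v\ge0$ and $a_l^\top A_xv\ge0$. This holds for every $v$ with $a_i^\top v>0$, so $l=\sigma_x(i)=\sigma_{x'}(i)$.

For almost every $c$, the set $G$ has full measure in the hyperplane $H_c=\{a_i^\top x=c\}$. Given two points of $G\cap H_c$, we can then find a third whose difference from each of them lies in the relative interior of facet $i$. Consequently, $\sigma_x(i)$ and $a_{\sigma_x(i)}^\top g_1(x)$ are constant on $G\cap H_c$.

**Step 4: The permutation is constant.** Let $S_i$ be the set of indices $l$ for which $\{x:\sigma_x(i)=l\}$ has positive measure. By Step 3, each such set agrees up to a null set with a cylinder $\{a_i^\top x\in E\}$, where $E\subseteq\mathbb R$ has positive measure.

Two distinct normals are linearly independent, so their cylinders intersect in positive measure. Since $\sigma_x$ is injective, $S_1,\dots,S_m$ are disjoint nonempty subsets of $[m]$. They are therefore singletons, and $\sigma_x$ equals a fixed permutation $\sigma$ almost everywhere.

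Take $A=A_{x_0}$ for a point with $\sigma_{x_0}=\sigma$. By Step 3, $h_1=A^{-1}g_1$ satisfies (1) almost everywhere, for some functions $f_i$.

**Step 5: The functions $f_i$.** Monotonicity of $h_1$ lets us choose each $f_i$ nondecreasing on $\mathbb R$. It is strictly increasing, since otherwise the second marginal of $\lambda$ would charge a hyperplane.

Suppose facet $i$ is not free. Write $a_i=\sum_{j\in J}c_ja_j$, where $i\notin J$, the $a_j$ are independent and every $c_j$ is nonzero. Then $|J|\ge2$, and
$$f_i\Big(\sum_{j\in J}c_js_j\Big)=\sum_{j\in J}c_jf_j(s_j)\quad\text{for almost every }s\in\mathbb R^J.$$
A mixed second derivative, taken in the sense of distributions, gives $f_i''=0$. Being monotone, $f_i$ is affine everywhere.

Any linear relation $\sum_ic_ia_i=0$ involves only non-free facets. The identity $\sum_ic_if_i(a_i^\top x)=0$ therefore extends by continuity from almost every $x$ to every $x$. So (1) defines a map $h$ on all of $\mathbb R^L$, equal to $h_1$ almost everywhere. Take $g=A\circ h$. ∎

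### C.2 Proof of Lemma 5.2

**Step 1: Tracking.** The differences $N_{k,t}-\sum_{s<t}\tilde w_{k,s}$ sum to zero over $k$. Each is at most $1$, because an arm is pulled only when it is behind its target. Hence
$$\Big|N_{k,t}-\sum_{s<t}\tilde w_{k,s}\Big|\le K,\qquad N_{k,t}\ge\sqrt t/K-K. \tag{10}$$

**Step 2: The good event.** By continuity of $\mathcal V^{\rm ord}$ and compactness of $\Delta_K$, a finite set $\mathcal S$ of admissible pairs attains the infimum in (2) to within $\varepsilon/2$ for every $w$.

For each arm $k$, consider the sets $g^{-1}(\tilde M_k+Q)$ with $Q\in\mathcal Q_t$ and $(g,\tilde M)\in\mathcal S\cup\{(\mathrm{id},M)\}$. Let $E_t$ be the event that all their empirical frequencies among the rewards of arm $k$ are within $t^{-1/6}$ of their probabilities, for every $k$.

Hoeffding's inequality, (10) and a union bound over the possible counts give $\mathbb P_M(E_t^c)\le\exp(-\Omega(t^{1/6}))$.

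**Step 3: Upper estimates.** For each pair above, $y_s=g(R_s)$ defines an element of $\mathcal Y_t$. On $E_t$, Fact D.2 and data processing give
$$J_t\big(\rho_{k,t}(y,\tilde M)\big)\le\mathrm{KL}(g_\#\gamma_{M_k}\|\gamma_{\tilde M_k})+O(q_tt^{-1/6}\log t).$$
The error term tends to zero. For large $t$, the pairs in $\mathcal S$ give $F_t(w,\mathcal P^*(M))\le\mathcal V^{\rm ord}(w)+\varepsilon$. The pair $(\mathrm{id},M)$ gives $F_t(w,P)\le\varepsilon$ for every other $P$.

**Step 4: Limits of the residuals.** Suppose that the remaining lower estimate fails for arbitrarily large $t$. Then there are $t_n\to\infty$, outcomes in $E_{t_n}$, weights $w^n$, configurations $y^n\in\mathcal Y_{t_n}$ and instances $\tilde M^n\in\Lambda$ such that
$$\sum_kw_k^n\,J_{t_n}(\rho_k^n)<\mathcal V^{\rm ord}(w^n)-\varepsilon,\qquad \rho^n_k=\rho_{k,t_n}(y^n,\tilde M^n). \tag{11}$$
We pass to subsequences freely. Let $w^n\to w$, so that $\mathcal V^{\rm ord}(w)\ge\varepsilon$.

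Moving any single arm far enough changes the Pareto set. Thus $\mathcal V^{\rm num}$, and hence $\mathcal V^{\rm ord}$, vanishes on the boundary of $\Delta_K$. It follows that every $w_k$ is positive and every sequence $J_{t_n}(\rho_k^n)$ is bounded.

The measure $\sum_{Q\in\mathcal Q_{t_n}}\rho_k^n(Q)\,\gamma(\cdot\mid Q)$ has divergence exactly $J_{t_n}(\rho_k^n)$ from $\gamma$. By Fact D.5, these measures converge weakly to a probability measure $\rho_k$ with
$$\mathrm{KL}(\rho_k\|\gamma)\le\liminf_nJ_{t_n}(\rho_k^n). \tag{12}$$
The cells that meet a fixed compact set have diameters tending to zero. Hence $\rho_k^n\to\rho_k$ weakly as well.

**Step 5: Limits of the means.** Translate $y^n$ and $\tilde M^n$ together so that $\tilde M_1^n=0$. By the definition of $E_{t_n}$, the empirical law of the true rewards of arm $k$ converges weakly to $\gamma_{M_k}$.

Consider the pairs consisting of a pull $s$ of arm 1 and a pull $s'$ of arm $k\ne1$. A fraction of them bounded away from zero satisfies $R_s\preceq R_{s'}$, and hence $y^n_s\preceq y^n_{s'}$. By tightness of the residuals, there is a constant $r$ such that, for large $n$, one of these pairs has both residuals of norm at most $r$.

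This gives $a_i^\top\tilde M_k^n\ge-2r$ for all $i$. Reversing the comparison gives $a_i^\top\tilde M_k^n\le2r$. Since the normals span $\mathbb R^L$, we may assume that $\tilde M^n\to\tilde M$.

**Step 6: The limiting coupling.** For each arm, the empirical laws of the pairs $(R_s,y_s^n)$ are now tight. Let $\lambda_k$ be a weak limit. Its marginals are $\gamma_{M_k}$ and the translate of $\rho_k$ by $\tilde M_k$. The latter is absolutely continuous by (12).

Put $\lambda=K^{-1}\sum_k\lambda_k$. Every point of its support is a limit of sample pairs $(R_s,y_s^n)$, so $y^n\in\mathcal Y_{t_n}$ implies (4).

Lemma 5.1 provides a single $g\in\mathcal G$ such that every $\lambda_k$ has second marginal $g_\#\gamma_{M_k}$. By (11) and (12),
$$\sum_kw_k\,\mathrm{KL}(g_\#\gamma_{M_k}\|\gamma_{\tilde M_k})\le\mathcal V^{\rm ord}(w)-\varepsilon.$$
The identity (6) shows that the left side is continuous in $\tilde M$. For large $n$, the admissible pair $(g,\tilde M^n)$ therefore contradicts (2). ∎

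### C.3 Proof of Theorem 5.1

Put $V=1/\mathcal T^{\rm ord}$, which is positive by Theorem 3.2(1), and fix $0<\varepsilon<V/5$. Let $\mathcal E_T=\bigcap_{\sqrt T\le t\le T}E_t$. These events do not depend on $\delta$, and $\sum_T\mathbb P_M(\mathcal E_T^c)<\infty$.

Take $T$ large and work on $\mathcal E_T$. For $\sqrt T\le t\le T$, Lemma 5.2 gives $P_t=\mathcal P^*(M)$ and $\mathcal V^{\rm ord}(w_t)\ge V-2\varepsilon$.

By (10), $N_T/T$ is within $O(T^{-1/2})$ of the average of these $w_t$. Concavity and uniform continuity give $\mathcal V^{\rm ord}(N_T/T)\ge V-3\varepsilon$. Hence
$$F_T(N_T/T,\mathcal P^*(M))\ge V-4\varepsilon.$$

For large $T$ we also have $\beta(T,\delta)\le\log(1/\delta)+\varepsilon T$. So there is $T_\varepsilon$, independent of $\delta$, such that $\tau\le T$ on $\mathcal E_T$ whenever $T\ge\max\{T_\varepsilon,\log(1/\delta)/(V-5\varepsilon)\}$. Therefore
$$\mathbb E_M[\tau]\le1+T_\varepsilon+\frac{\log(1/\delta)}{V-5\varepsilon}+\sum_T\mathbb P_M(\mathcal E_T^c).$$

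Divide by $\log(1/\delta)$, let $\delta\to0$, and then let $\varepsilon\to0$. Theorems 3.1 and 4.1 give the reverse inequality. ∎

## D Useful Existing Results

**Fact D.1** (Rockafellar, 1970, Theorem 10.2). A finite, concave, upper semicontinuous function on a simplex is continuous. This applies to any infimum of nonnegative linear functions on $\Delta_K$.

**Fact D.2** (Cover and Thomas, 2006, Sections 11.1 and 17.3). The probability that $n$ independent draws from a finitely supported law $\nu$ have empirical law $\rho$ is at most $e^{-n\mathrm{KL}(\rho\|\nu)}$. Also, if $x,y\in[0,1]$ and $d=|x-y|\le1/2$, then $|x\log x-y\log y|\le d\log(1/d)$.

**Fact D.3** (Chabrillac and Crouzeix, 1987). A function $\mathbb R^L\to\mathbb R$ that is nondecreasing in each coordinate is differentiable almost everywhere.

**Fact D.4** (Federer, 1969, 3.1.8 and 3.2.3). For a map $\mathbb R^L\to\mathbb R^L$, the image of the set where it is differentiable with singular derivative has Lebesgue measure zero.

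**Fact D.5** (Dupuis and Ellis, 1997, Lemma 1.4.3). The function $\rho\mapsto\mathrm{KL}(\rho\|\gamma)$ is lower semicontinuous for weak convergence, and its sublevel sets are weakly compact.
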